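# One Sampling Rule for Every Fair Objective in Inference-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model serves $k$ groups from a shared sampling budget, the best split depends on two things that a designer rarely knows: the reward distributions and the right notion of fairness. We show that one rule can do without both. *Shapley-BoN* samples each group at a rate equal to its Shapley share of the current worst-case shortfall. With budget $B$, it matches every adaptive, distribution-aware oracle with budget $H$ up to a shift of $\sqrt{2H/B}$ in rewards. This holds simultaneously for all symmetric, monotone, concave welfare functions, including maximin, Nash and utilitarian welfare. It needs no tail assumption and does not depend on $k$. We prove that the rate is optimal. More precisely, with $h=H/B$, the minimax regret is of order $\min\{\sqrt h,\ h\log k/\log(2/h)\}$ once $H\ge 2k$ and $k$ exceeds a constant multiple of $1/h$. If either the objective or the distributions are known, regret $O(h)$ is attainable. Finally, a new pessimistic index extends the guarantee to imperfect reward models, with the optimal error floor and no logarithmic loss.

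## 1 Introduction

Best-of-N (BoN) improves a language model by drawing several responses and keeping the one with the highest reward. When groups with different reward models share a sampling budget, a draw given to one group is denied to the others. Anonymous (2027) formulated this as a maximin allocation problem. Their Greedy-BoN algorithm always samples for the worst-off group, and under exact rewards it maximizes the smallest reward on every sample path. Their BGP algorithm handles proxy rewards.

That work commits to one objective. In its experiments, BGP improves the worst group but has lower Nash welfare than uniform allocation, and other objectives are left open. Its exact-reward bound is also obtained by comparison with uniform allocation, so it does not quantify the benefit of adaptivity.

Neither rule is a safe default. Suppose that one group always scores $0$, while the others score $1/2$ or $1$ with equal probability. Greedy-BoN spends all spare draws on the first group. The others average $3/4$ at every budget, although two draws each would give them $7/8$. Now suppose that one group succeeds with probability $1/H$ and the others always succeed. Uniform allocation needs order $kH$ draws to achieve what an informed designer achieves with $H$. We therefore ask: *Can one allocation, made without knowing the reward distributions, be nearly optimal for every fair objective, and how much extra budget does this take?*

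### 1.1 Our Contributions

We compare an algorithm with budget $B$ against oracles with budget $H\le B$ that know both the distributions and the objective. Write $h=H/B$.

1. **One rule for all fair objectives.** Shapley-BoN is deterministic and has no tuning parameters. On every sample path it is within $h$ of every allocation of $H$ draws chosen in hindsight, and the constant is optimal (Theorem 1). Against the expected rewards of adaptive oracles, its regret is at most $\sqrt{2h}$ (Theorem 2).

2. **The minimax regret.** We prove matching upper and lower bounds, including the dependence on $k$ (Theorem 3). For many groups, accuracy $\xi$ costs a factor $\Theta(\xi^{-2})$ in budget. A factor $O(\xi^{-1})$ suffices if either the objective or the distributions are known (Proposition 1).

3. **Imperfect reward models.** With a new pessimistic index, the same rule attains the reward-error floor plus $O(\sqrt h)$ (Theorem 4). It also attains both maximin rates of BGP for all fair objectives at once, without their logarithmic factors (Corollary 1).

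### 1.2 Related Work

**Allocation of inference-time computation.** Our model is that of Anonymous (2027), and Theorem 1 is an all-objective counterpart of their ex-post optimality lemma. Damani et al. (2025) and Raman et al. (2025) allocate samples using estimated marginal gains. Zuo & Zhu (2026) analyze elimination at a given success threshold. Bae (2026) characterizes minimax allocation when distributions are known up to location. These last four works optimize a sum over prompts.

**Simultaneous fairness.** The reduction from concave welfare to partial sums is classical (Shorrocks, 1983; Marshall et al., 2011). Goel & Meyerson (2006) use it to obtain logarithmic simultaneous approximations over known convex feasible sets. Gupta et al. (2023) study portfolios of solutions, an idea we borrow in Proposition 1. Banerjee et al. (2026) show that water-filling is minimax optimal across equitable objectives in online polymatroid allocation. There the benefit of a unit of resource is known. Here it is unknown, and water-filling fails, as the first example shows. Comparison with a smaller budget is resource augmentation (Sleator & Tarjan, 1985). Our rates are the airport cost shares of Littlechild & Owen (1973); to our knowledge, the property proved in Lemma 1 is new.

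**Reward hacking and pessimism.** Huang et al. (2025) show that reward error $\varepsilon$ and coverage $C$ force regret of order $\varepsilon\sqrt C$ for a single prompt, and they attain it by $\chi^2$ regularization. BGP uses a pessimistic index built on that idea. Our index also has a $\chi^2$-type penalty. In addition, it caps the weight of each draw, which gives validity at all sample sizes without a union bound.

## 2 Preliminaries

**Problem setup.** Group $i\in[k]$ has a base response distribution $\mu_i$, a true reward $r_i^\star$ and a proxy reward $\hat r_i$. Rewards lie in $[0,1]$. The draws $Y_{i,1},Y_{i,2},\ldots\sim\mu_i$ are independent within and across groups. Let
$$J_i(\pi)=\mathbb E_\pi[r_i^\star],\qquad \widetilde V_i(n)=\max_{t\le n}r_i^\star(Y_{i,t}),\qquad \widetilde V_i(0)=0 .$$
An algorithm with budget $B$ adaptively makes at most $B$ draws and observes their proxy scores. It returns to each group one of that group's draws. We write $X_i$ for the true reward of this response. Throughout, $k\le H\le B$.

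**Reward model error and coverage.** Let $\varepsilon_i^2=\mathbb E_{\mu_i}(\hat r_i-r_i^\star)^2$. For a policy $\pi$ with density $q=d\pi/d\mu_i$, let $C_i^\pi=\mathbb E_{\mu_i}q^2$ and $C_{i,\infty}^\pi=\operatorname{ess\,sup}q$.

**Fair objectives.** A function $W$ on $\mathbb R^k$ or $[0,\infty)^k$ is *fair* if it is symmetric, nondecreasing and concave. It is *normalized* if it is defined on $\mathbb R^k$ and $W(x+t\mathbf 1)\le W(x)+t$ for $t\ge0$. Let $x_{(j)}$ be the $j$-th smallest coordinate of $x$, and let $L_j(x)$ be the mean of its $j$ smallest coordinates. The *Lorenz gap* is
$$\Gamma(v,x)=\max_{j\in[k]}\big(L_j(v)-L_j(x)\big)_+ .$$
It is convex and nonincreasing in $x$. Shifting either argument by $t\mathbf 1$ changes it by at most $|t|$.

If $L_j(x)\ge L_j(v)$ for every $j$, then $W(x)\ge W(v)$ for every fair $W$ (Marshall et al., 2011, Chapter 3). Hence
$$W\big(x+\Gamma(v,x)\mathbf 1\big)\ge W(v)\quad\text{for every fair }W. \tag{1}$$
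This includes Nash welfare and every power mean with exponent at most $1$. Since each $L_j$ and the zero function are fair and normalized, $\Gamma(v,x)$ is also the supremum of $W(v)-W(x)$ over normalized fair $W$.

**Regret notions.** An *$H$-oracle* is an algorithm with budget $H$, possibly adaptive and randomized, that is given every $\mu_i$ and $r_i^\star$. Let $\mathcal V_H$ be the set of expected reward vectors of $H$-oracles.

**Definition 1.** *The regret of an algorithm with budget $B$ is*
$$\mathcal R_{B,H}=\sup_{v\in\mathcal V_H}\Gamma(v,\mathbb EX)=\sup_{W\text{ fair, normalized}}\Big[\sup_{v\in\mathcal V_H}W(v)-W(\mathbb EX)\Big].$$

Thus the oracle may be chosen separately for each objective, while the algorithm may not. By Jensen's inequality, the *ex-post regret* $\sup_{v\in\mathcal V_H}\mathbb E\,\Gamma(v,X)$ is at least $\mathcal R_{B,H}$.

## 3 Exact Reward Setting

In this section $\hat r_i=r_i^\star$.

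### 3.1 The Shapley-BoN Algorithm

Let $x\in[0,1]^k$ be the current best rewards. Imagine drawing a poverty line $\theta$ uniformly from $[0,1]$ and sharing one sample equally among the groups below it. The expected share of group $i$ is
$$\varphi_i(x)=\int_{x_i}^1\frac{d\theta}{U_x(\theta)},\qquad U_x(\theta)=\#\{l:x_l<\theta\}. \tag{2}$$
These shares sum to $1-\min_i x_i$. They are the Shapley values of the cost game $S\mapsto\max_{i\in S}(1-x_i)$, and can be computed by sorting $x$.

Algorithm 1 turns shares into draws. It takes a *rate map* $w:[0,1]^k\to[0,1]^k$ with $\sum_iw_i\le1$ and $w(0)=\mathbf 1/k$. It also takes nondecreasing *indices* $I_i(n)\in[0,1]$, computed from the first $n$ draws of group $i$, with $I_i(0)=0$.

> **Algorithm 1** Allocation by credits
>
> 1. Draw once for each group. Set $n_i=1$, $x_i=I_i(1)$ and credit $z_i=0$.
> 2. While $\sum_i n_i<B$ and $w(x)\neq0$:
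>    - Let each $z_i$ grow at rate $w_i(x)$ until some credit equals $1$. This may take zero time.
>    - For the least such $i$, draw once and set $z_i=0$, $n_i\leftarrow n_i+1$ and $x_i=I_i(n_i)$.

*Shapley-BoN* runs Algorithm 1 with $w=\varphi$ and $I_i=\widetilde V_i$, then returns each group's best response. Its analysis rests on one inequality: improving any set of groups raises normalized fair welfare by at most that set's total share.

**Lemma 1 (Shares bound influence).** *For all $x\in[0,1]^k$ and $v\in(-\infty,1]^k$,*
$$\Gamma(v,x)\le\sum_{i:\,x_i<v_i}\varphi_i(x).$$

While the algorithm is far from a comparator, it must therefore spend a substantial part of its budget on groups that trail the comparator.

**Theorem 1 (Guarantee on every sample path).** *For every realization of the responses and every allocation $\mathbf m$ with $\sum_i m_i\le H$, Shapley-BoN satisfies*
$$\Gamma\big((\widetilde V_i(m_i))_{i\in[k]},\,X\big)\le h .$$
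*No algorithm has such a guarantee with a bound below $h-k/B-1/k$.*

Theorem 1 does not by itself bound the regret by $h$. A rare large reward raises a group's expectation, so the minimum of an oracle's expected rewards can far exceed the expectation of their minimum. The next theorem handles this stronger benchmark.

**Theorem 2 (Regret upper bound).** *On every instance and for every $v\in\mathcal V_H$, Shapley-BoN satisfies $\mathbb E\,\Gamma(v,X)^2\le2h$. In particular,*
$$\mathcal R_{B,H}\le\sup_{v\in\mathcal V_H}\mathbb E\,\Gamma(v,X)\le\sqrt{2h}.$$

**Remark 1 (Several prompts per group).** Suppose that a group's value is its average reward over a finite set of prompts. Cycle through those prompts, and use the average of their best rewards as the index. Theorem 2 then holds against oracles that allocate freely among all prompts (Section A.3). At most one extra draw per prompt is needed to answer prompts that were never reached.

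### 3.2 The Minimax Regret

**Theorem 3.**

*(i) If $h\le1/4$ and $k\ge2$, an algorithm that knows only $k$, $H$ and $B$ has*
$$\mathcal R_{B,H}\le152\,h\Big(1+\frac{2\log k}{\log(1/h)}\Big)\quad\text{on every instance.}$$

*(ii) If $H\ge2k$ and $k\ge10^4/h$, then every randomized algorithm has, on some instance,*
$$\mathcal R_{B,H}\ge\frac h{896}\left\lfloor\min\Big\{h^{-1/2},\ \frac{\log(k/2)}{\log(5000/h)}\Big\}\right\rfloor .$$
*This holds even against oracles that run BoN with a fixed allocation.*

*Consequently, under the conditions of (ii) and up to universal constants,*
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathcal R_{B,H}\ \asymp\ \min\Big\{\sqrt h,\ \frac{h\log k}{\log(2/h)}\Big\}.$$

A lower bound on $k$ of this order is necessary. If $k\le1/h$, uniform allocation gives every group at least $H$ draws and has zero regret. Taking $h=1$ in (ii) shows that extra budget is needed for any vanishing distribution-free bound.

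The square root appears only when both the objective and the distributions are unknown.

**Proposition 1.** *(i) For each normalized fair $W$, an algorithm that knows $W$ but not the distributions has $\mathbb EW(X)\ge W(v)-h$ for all $v\in\mathcal V_H$. (ii) An algorithm that knows the distributions can achieve $\mathcal R_{B,H}\le2h$.*

## 4 Proxy Reward Setting

With an imperfect reward model, the best proxy score is an unsafe index (Anonymous, 2027, Theorem 2). We make the same assumption as BGP.

**Assumption 1.** *Bounds $\bar\varepsilon_i\in[\varepsilon_i,1]$ are known.*

### 4.1 Within-Group Pessimism

Fix a tolerance $\eta\in(0,1]$. We consider lotteries over a group's draws in which no draw has weight above $\eta$:
$$\Lambda_n=\Big\{\lambda\in[0,\eta]^n:\sum_t\lambda_t\le1\Big\},\qquad G_{i,n}(\lambda)=\sum_{t\le n}\lambda_t\hat r_i(Y_{i,t})-\bar\varepsilon_i\sqrt{2n}\,\|\lambda\|_2 .$$
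The *pessimistic index* is
$$I_i(n)=\max_{1\le n'\le n}\ \max_{\lambda\in\Lambda_{n'}}G_{i,n'}(\lambda),\qquad I_i(0)=0. \tag{3}$$
It is nondecreasing and lies in $[0,1]$. Each inner maximization is a second-order cone program. The next two lemmas show that the index is valid at all sample sizes at once and quickly approaches any comparator.

**Lemma 2 (Validity).** *There is a random variable $Z_i\ge0$ with $\mathbb EZ_i\le1$ such that, for all $n$ and all $\lambda\in\Lambda_n$,*
$$\sum_{t\le n}\lambda_tr_i^\star(Y_{i,t})\ge G_{i,n}(\lambda)-\eta Z_i .$$

For a policy $\pi$ with $C_i^\pi<\infty$, define its discounted value and its cost by
$$u_i(\pi)=J_i(\pi)-3\bar\varepsilon_i\sqrt{C_i^\pi},\qquad \kappa_i(\pi)=\min\Big\{C^\pi_{i,\infty},\ \frac{\sqrt{C_i^\pi}}{\bar\varepsilon_i},\ \frac{C_i^\pi}{\eta}\Big\},$$
where division by zero gives $\infty$.

**Lemma 3 (Progress).** *The expected number of $n\ge0$ with $I_i(n)<u_i(\pi)-2\eta$ is at most $5\kappa_i(\pi)/\eta$.*

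### 4.2 Allocation Across Groups

> **Algorithm 2** Pessimistic Shapley allocation
>
> 1. Run Algorithm 1 with rates (2) and indices (3).
> 2. For each group, take $(n',\lambda)$ attaining $I_i(n_i)$. Return $Y_{i,t}$ with probability $\lambda_t$, and return $Y_{i,1}$ with the remaining probability.

### 4.3 Theoretical Guarantees

**Theorem 4.** *Under Assumption 1, for all policies $\pi_1,\ldots,\pi_k$ with finite coverage, Algorithm 2 satisfies*
$$\Gamma\big((u_i(\pi_i))_{i\in[k]},\,\mathbb EX\big)\le3\eta+\frac5{\eta B}\sum_i\kappa_i(\pi_i).$$

Each group is charged only for its own reward error. Bounding these charges by their maximum gives a form that can be compared with BGP.

**Corollary 1.** *Write $C_i=C_i^{\pi_i}$ and $v_i=J_i(\pi_i)$. Suppose that $\eta\le1$ is at least one of the three quantities*
$$\Big(\frac{\sum_iC^{\pi_i}_{i,\infty}}B\Big)^{1/2},\qquad\Big(\frac{\sum_i\sqrt{C_i}/\bar\varepsilon_i}B\Big)^{1/2},\qquad\Big(\frac{\sum_iC_i}B\Big)^{1/3}.$$
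*Then*
$$\Gamma(v,\mathbb EX)\le3\max_i\bar\varepsilon_i\sqrt{C_i}+8\eta .$$
*In particular, $\eta=\sqrt h$ works for the output laws of every $H$-oracle.*

For the maximin objective, BGP has a floor of the same order. Its remaining term is either $\widetilde O\big((\sum_i\sqrt{C_i}/(\bar\varepsilon_iB))^{1/2}\big)$ or $\widetilde O\big((k\max_iC_i/B)^{1/3}\big)$, also with a tuned tolerance (Anonymous, 2027, Corollary 1). Corollary 1 removes the logarithms and covers all fair objectives. Its first rate has no counterpart there.

The floor has optimal order already for one group (Huang et al., 2025, Proposition 2.3). The term $\sqrt h$ is optimal by Theorem 3. The cube root is also optimal among bounds that depend only on $\sum_iC_i/B$.

**Proposition 2.** *Suppose that $H\ge2k$ and that $k$ is sufficiently large in terms of $h$. For every algorithm, there are an exact-reward instance and policies with $\sum_iC_i^{\pi_i}\le H$ such that $\Gamma((J_i(\pi_i))_i,\mathbb EX)\ge h^{1/3}/85$.*

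## 5 Conclusion

A designer need not choose a fairness objective before allocating inference-time samples. A budget factor of $2/\xi^2$ gives accuracy $\xi$ for all fair objectives and any number of groups, and this order cannot be improved.

Several limitations remain. The constants in Theorem 3 are far apart, and its square-root regime needs $\log k$ of order $h^{-1/2}\log(2/h)$. We determined the dependence on $k$ only for exact rewards. Algorithm 2 still needs bounds on reward error, and we have not evaluated the algorithms empirically.

# Appendix

## A Omitted Analysis under the Exact Reward Setting

### A.1 Proof of Lemma 1

Let $D_z(s)=\sum_i(s-z_i)_+$. We use the standard identity
$$L_j(z)=\max_{s\in\mathbb R}\{s-D_z(s)/j\},\quad\text{attained at }s=z_{(j)}. \tag{4}$$
It follows from $D_z(s)\ge\sum_{l\le j}(s-z_{(l)})$, which is an equality at $s=z_{(j)}$.

Let $S=\{i:x_i<v_i\}$ and $U=U_x$. Let $p(\theta)$ be the fraction of the groups with $x_i<\theta$ that belong to $S$, with $p(\theta)=0$ if there are none. By (2),
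$$P:=\sum_{i\in S}\varphi_i(x)=\int_{-\infty}^1p(\theta)\,d\theta .$$
Fix $j$ and put $s=v_{(j)}\le1$. Since $v_i\le x_i$ outside $S$,
$$D_v(s)\ge\sum_{i\notin S}(s-x_i)_+=\int_{-\infty}^s(1-p)U .$$
Let $u=U(s-P)$. Since $U$ is nondecreasing and $0\le p\le1$,
$$\int_{-\infty}^spU=\int_{-\infty}^sp\,(U-u)+u\int_{-\infty}^sp\le\int_{s-P}^s(U-u)+uP=\int_{s-P}^sU .$$
Hence $D_v(s)\ge\int_{-\infty}^{s-P}U=D_x(s-P)$. By (4),
$$L_j(v)=s-\frac{D_v(s)}j\le P+(s-P)-\frac{D_x(s-P)}j\le P+L_j(x).\qquad\square$$

### A.2 Two Technical Lemmas

For given indices, define
$$T_i(a)=\#\{n\ge0:I_i(n)<a\},\qquad A(v)=\sum_i\sum_{n\ge0}(v_i-I_i(n))_+ .$$
The *states* of a run of Algorithm 1 are the zero count vector and the count vectors $\mathbf n$ that occur after step 1. Write $I(\mathbf n)=(I_i(n_i))_i$. If $x$ is the final index vector, then $I(\mathbf n)\le x$ in every state.

**Lemma 4.** *(i) If $f_i\ge0$ and $\gamma\le\sum_iw_i(I(\mathbf n))f_i(n_i)$ in every state, then $B\gamma\le\sum_i\sum_{n\ge0}f_i(n)$.*

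*(ii) If $w=\varphi$, then for all $v\in(-\infty,1]^k$,*
$$\Gamma(v,x)\le\frac1B\sum_iT_i(v_i)\qquad\text{and}\qquad\Gamma(v,x)^2\le\frac{2A(v)}B .$$

*Proof.* (i) We may assume $\gamma>0$. Then $w$ never vanishes in a state, so all $B$ draws are made. Regard the first $k$ draws as paid for by a period of length $k$ in the zero state, where every rate is $1/k$. Each draw uses one unit of credit and the total rate is at most $1$, so the run lasts at least $B$ time units. Group $i$ earns at most one unit of credit while its count has any given value. Integrating the hypothesis over time gives the claim.

(ii) In every state, Lemma 1 gives
$$\Gamma(v,x)\le\Gamma(v,I(\mathbf n))\le\sum_i\varphi_i(I(\mathbf n))\,\mathbf 1\{I_i(n_i)<v_i\}.$$
Part (i) yields the first bound. Applying that bound to $v-a\mathbf 1$ with $a\ge0$ gives
$$\Gamma(v,x)-a\le\frac1B\sum_iT_i(v_i-a).$$
Integrate over $a\in[0,\Gamma(v,x)]$, and use $\int_0^\infty\sum_iT_i(v_i-a)\,da=A(v)$. $\square$

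**Lemma 5.** *Fix an $H$-oracle. Let $\pi_i$ be its output law for group $i$, and let $c_i\ge1$ be its expected number of draws for that group. Then $\sum_ic_i\le H$ and $C^{\pi_i}_{i,\infty}\le c_i$. Moreover, if $v_i\le J_i(\pi_i)$, then*

*(i) $\mathbb E\sum_{n\ge0}(v_i-\widetilde V_i(n))_+\le c_i$;*

*(ii) $v_i-\mathbb E\max\{a,\widetilde V_i(n)\}\le c_i(v_i-a)_+/(n+1)$ for all $a\in[0,1]$ and $n\ge0$.*

*Proof.* The budget gives $\sum_ic_i\le H$. Whether the oracle makes its $t$-th draw for group $i$ is independent of $Y_{i,t}$. So the expected number of its draws in a set $E$ is $c_i\mu_i(E)$, and this bounds $\pi_i(E)$. It follows that, for every $a$,
$$c_i\,\mathbb E_{\mu_i}(r_i^\star-a)_+\ge\mathbb E_{\pi_i}(r_i^\star-a)_+\ge(v_i-a)_+ . \tag{5}$$
Conditioning on the first $n$ draws gives
$$\mathbb E(v_i-\widetilde V_i(n))_+\le c_i\,\mathbb E[\widetilde V_i(n+1)-\widetilde V_i(n)].$$
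Summing over $n$ proves (i).

For (ii), call the left side $\delta_n$. By (5), $\delta_{n+1}\le(1-1/c_i)\delta_n$, so $\delta_n\le(1-1/c_i)^n(v_i-a)_+$. Finally, $(n+1)(1-1/c_i)^n\le\sum_{t\ge0}(1-1/c_i)^t=c_i$. $\square$

### A.3 Proofs of Theorems 1 and 2, Remark 1 and Proposition 1

*Proof of Theorem 1.* Take $v_i=\widetilde V_i(m_i)$. Then $T_i(v_i)\le m_i$, and Lemma 4(ii) gives the bound.

For optimality, fix any algorithm and its random coins. Let $n_i$ be its counts when every observed reward is $0$. Put $j=\lfloor k(H-k)/B\rfloor$. The $j$ least-sampled groups receive at most $jB/k\le H-k$ draws in total. For each of them, place a reward of $1$ at position $n_i+1$. The algorithm still sees only zeros. An allocation of at most $H$ draws, with at least one per group, finds all $j$ ones. The gap in $L_k$ is $j/k\ge h-k/B-1/k$. $\square$

*Proof of Theorem 2.* Lemma 5(i) gives $\mathbb EA(v)\le H$. Apply Lemma 4(ii) and Jensen's inequality. $\square$

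*Proof of Remark 1.* Let group $i$ have $P$ prompts, indexed by $l$, with oracle values $v_{i,l}$ and average $v_i$. After $n$ draws, each prompt has at least $\lfloor n/P\rfloor$ draws. Therefore
$$\sum_{n\ge0}(v_i-I_i(n))_+\le\sum_{n\ge0}\frac1P\sum_l\big(v_{i,l}-\widetilde V_{i,l}(\lfloor n/P\rfloor)\big)_+=\sum_l\sum_{t\ge0}\big(v_{i,l}-\widetilde V_{i,l}(t)\big)_+ .$$
Lemma 5(i), applied to the prompts, again gives $\mathbb EA(v)\le H$. Now use Lemma 4(ii). $\square$

*Proof of Proposition 1.* (i) Run Algorithm 1 with $I_i=\widetilde V_i$. For $x\ne0$, let $w(x)$ be a supergradient of $W$ at $x$. Monotonicity gives $w\ge0$. Also $W(x)-1\le W(x-\mathbf 1)\le W(x)-\sum_iw_i(x)$, so the rates sum to at most $1$. In a state with index vector $x'$,
$$W(v)-W(X)\le W(v)-W(x')\le\sum_iw_i(x')(v_i-x_i')_+ .$$
This also holds at $x'=0$, because $W(v)\le W(L_k(v)\mathbf 1)\le W(0)+L_k(v)$. Lemma 4(i) gives $W(v)-W(X)\le A(v)/B$. Take expectations.

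(ii) The numbers $V_j=\sup_{v\in\mathcal V_H}L_j(v)$ are nondecreasing in $j$. Partition $[0,1]$ into $M=\lfloor1/h\rfloor$ intervals of length $1/M<2h$. For each interval containing some $V_j$, take the least such $j$. Run an oracle whose $L_j$ value is within $2h-1/M$ of $V_j$. Return each group's best response over all runs. If $V_{j'}$ lies in the same interval as $V_j$, then $L_{j'}(\mathbb EX)\ge L_j(\mathbb EX)\ge V_{j'}-2h$. $\square$

## B Omitted Proofs of Theorem 3 and Proposition 2

### B.1 Proof of Theorem 3(i)

**The algorithm.** Let $K=\lceil h^{-1/2}\rceil\le2h^{-1/2}$ and $M=\lceil\log k/\log K\rceil$. Put $b_\ell=\min\{K^\ell,k\}$ for $\ell\in[M]$. For $b\in[k]$, let $\sigma^b(x)$ give mass $1/b$ to each coordinate strictly below $x_{(b)}$, and split the remaining mass equally among the coordinates equal to $x_{(b)}$. This is a probability vector with entries at most $1/b$. Define
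$$w=\frac12\varphi+\frac1{2M}\sum_{\ell=1}^M\sigma^{b_\ell}.$$
In phase one, run Algorithm 1 with rates $w$, indices $\widetilde V_i$ and budget $\lceil B/2\rceil$. Call the final index vector $x$. In phase two, give group $i$ another $\lfloor w_i(x)B/2\rfloor$ draws. Return each group's best response.

**Setup.** Fix $j$ and an oracle with value vector $v$ and expected counts $c_i$. Put $s=v_{(j)}$ and replace each $v_i$ by $\min\{v_i,s\}$. This leaves $L_j(v)$ unchanged. Fewer than $j$ groups have $v_i<s$, and $A=A(v)$ satisfies $\mathbb EA\le H$.

Let $y_i\ge x_i$ be the conditional expectation of $X_i$ given phase one, and let $d_i=(v_i-x_i)_+$. By Lemma 5(ii),
$$v_i-y_i\le\frac{2c_id_i}{w_i(x)B}. \tag{6}$$
Concavity gives $L_j(\mathbb EX)\ge\mathbb EL_j(y)$. Moreover, $L_j(v)-L_j(y)$ is at most the mean of $v_i-y_i$ over the $j$ smallest coordinates of $y$.

If $2j>k$, use $w_i\ge1/(2Mk)$ in (6) to get $L_j(v)-L_j(y)\le8Mh$. Otherwise choose $b\in\{b_1,\ldots,b_M\}$ with $2j\le b\le2jK$, and set
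$$Z=(s-x_{(b)})_+,\qquad Z'=(s-x_{(2j)})_+ .$$

**Phase one.** Consider a state with index vector $x'\le x$. The vector $\sigma^b(x')$ is supported on groups with $x'_i\le x_{(b)}$. At least half its mass lies on groups with $v_i=s$. Hence
$$\sum_i\sigma_i^b(x')(v_i-x_i')_+\ge Z/2 .$$
For $\theta\in(x_{(2j)},s)$, at least $2j$ groups have $x'_i<\theta$, and at least half of these have $v_i=s$. Their mean shortfall is at least $(s-\theta)/2$. Integrating over $\theta$ gives
$$\sum_i\varphi_i(x')(v_i-x_i')_+\ge Z'^2/4 .$$
Lemma 4(i) now gives $Z\le8MA/B$ and $Z'^2\le16A/B$. Thus $\mathbb EZ\le8Mh$ and $K\,\mathbb EZ'\le8$.

**Phase two.** Each group falls into one of three cases.

- If $x_i\ge x_{(b)}$, then $v_i-y_i\le Z$.
- If $x_i<x_{(b)}$ and $d_i\le2Z'$, then $w_i(x)\ge1/(4MjK)$. By (6), $v_i-y_i\le16jMKZ'c_i/B$.
- If $x_i<x_{(b)}$ and $d_i>2Z'$, then $x_{(2j)}-x_i\ge d_i-Z'\ge d_i/2$. Since $U_x(\theta)<2j$ for $\theta\le x_{(2j)}$, we have $w_i(x)\ge\varphi_i(x)/2\ge d_i/(8j)$. By (6), $v_i-y_i\le16jc_i/B$.

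Therefore
$$L_j(v)-L_j(y)\le Z+16h(MKZ'+1).$$
The expectation is at most $8Mh+128Mh+16h\le152Mh$. Finally, $M\le1+2\log k/\log(1/h)$. $\square$

### B.2 Proof of Theorem 3(ii)

The instance has $M$ reward levels, each decisive for a different objective. At each level, a few groups need many draws. They cannot be distinguished from the other groups at that level until they succeed.

**The instance.** Let $M\ge1$ be the value of the floor in the statement, and set
$$\rho=\frac{Mh}{224},\qquad g=\rho,\qquad K=\lceil15/\rho\rceil\le\frac{5000}h .$$
Then $Mg\le1/224$ and $\sum_{\ell=1}^MK^\ell\le2K^M\le k$. For $\ell\in[M]$, define
$$N_\ell=K^\ell,\qquad a_\ell=(\ell-1)g,\qquad j_\ell=15K^{\ell-1}\le\rho N_\ell,\qquad p_\ell=\frac{14\rho N_\ell}H\le7\rho<1 .$$
Level $\ell$ has $N_\ell$ groups, of which $j_\ell$ are *hidden*. Each draw at this level is *lucky* with probability $p_\ell$. An unlucky draw has reward $a_\ell$. A lucky draw has reward $a_\ell+g$ for a hidden group and reward $1$ otherwise. Groups outside these levels always have reward $1$. Responses are identified with their rewards.

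**The oracle.** Fix a level $\ell$ and any choice of hidden sets. Give each hidden group at this level $\lceil3/p_\ell\rceil$ draws, and each other group at this level $\lceil4g/p_\ell\rceil$ draws. Give every remaining group one draw. The total is at most
$$k+\frac{3j_\ell+4gN_\ell}{p_\ell}\le k+\frac H2\le H .$$
In expectation, a hidden group gains at least $(1-e^{-3})g\ge0.95g$ over $a_\ell$. Any other group at this level gains at least $(1-e^{-4g})(1-a_\ell)\ge g$.

Put $s=a_\ell+0.95g$, and let $v$ be the oracle's value vector. Only groups at lower levels can have $v_i<s$. Since $K\ge15$,
$$D_v(s)\le g\sum_{t\ge1}(t+1)K^{\ell-t}\le3gK^{\ell-1}=gj_\ell/5 .$$
By (4),
$$L_{j_\ell}(v)\ge a_\ell+3g/4 . \tag{7}$$

**The algorithm.** Choose the hidden sets uniformly and independently. Under this prior, some level $\ell$ receives at most $B/M$ draws in expectation. Let $Q$ be the number of its groups that obtain a lucky draw. Then
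$$\mathbb EQ\le p_\ell B/M=N_\ell/16,\qquad\text{so}\qquad\mathbb P(Q>N_\ell/4)\le1/4 .$$

A group's observations do not depend on its type until its first lucky draw, and the time of that draw does not depend on its type either. We may therefore assign types at first lucky draws, by reading successive labels from a uniformly shuffled list with $j_\ell$ hidden labels among $N_\ell$.

The first $\lfloor N_\ell/4\rfloor$ labels include at most $j_\ell/4$ hidden ones in expectation. The event $Q>N_\ell/4$ contributes at most another $j_\ell/4$. So, in expectation, at most half of the hidden groups obtain a lucky draw. This remains true for some fixed choice of hidden sets. On that instance, averaging over the hidden groups at level $\ell$ gives
$$L_{j_\ell}(\mathbb EX)\le a_\ell+g/2 . \tag{8}$$
By (7) and (8), the regret is at least $g/4=Mh/896$.

The final claim of Theorem 3 follows from (i), (ii) and Theorem 2. For $h>1/4$, use the trivial upper bound $1$. $\square$

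### B.3 Proof of Proposition 2

Use the same construction with
$$M=\lfloor h^{-1/3}\rfloor,\qquad \rho=Mh/224,\qquad g=\sqrt\rho,$$
and assume $k\ge2K^M$. Now $Mg\le1/14$. The proof of (8) is unchanged.

For a hidden group at level $\ell$, let $\pi_i$ be the point mass on the lucky response. It has coverage $1/p_\ell$ and value $a_\ell+g$. For another group at that level, mix this point mass with $\mu_i$, using weights $2g$ and $1-2g$. The mixture has coverage $1+4g^2(1/p_\ell-1)$ and value at least $a_\ell+2g(1-a_\ell)\ge a_\ell+g$. Elsewhere let $\pi_i=\mu_i$.

The total coverage is at most $k+5\rho N_\ell/p_\ell\le H$, and (7) holds as before. Since $M\ge h^{-1/3}/2$, the gap is at least $g/4\ge h^{1/3}/85$. $\square$

## C Omitted Analysis under the Proxy Reward Setting

We use Ville's inequality: a nonnegative supermartingale $(E_n)$ with $E_0=1$ satisfies $\mathbb P(\sup_nE_n\ge e^a)\le e^{-a}$ for all $a\ge0$. In particular,
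$$\mathbb E\sup_{n\ge0}\log E_n\le1. \tag{9}$$
We drop the group index in Sections C.1 and C.2.

### C.1 Proof of Lemma 2

Let $\zeta=(\hat r-r^\star)_+$, which lies in $[0,1]$. For $\theta\in[0,1]$, define
$$F(\theta)=\mu(\zeta>\theta),\qquad N_n(\theta)=\#\{t\le n:\zeta(Y_t)>\theta\},\qquad Q(\theta)=\sup_{n\ge0}\big(N_n(\theta)-2nF(\theta)\big).$$
Since $1+(e-1)F\le e^{2F}$, the process $\exp(N_n-2nF)$ is a supermartingale. By (9), $Z=\int_0^1Q(\theta)\,d\theta$ has mean at most $1$.

Fix $n$ and $\lambda\in\Lambda_n$. For $z>0$, let $\lambda^\downarrow(z)$ be the $\lceil z\rceil$-th largest weight, or $0$ if $z>n$. The function $\Phi(z)=\int_0^z\lambda^\downarrow$ is nondecreasing and $\eta$-Lipschitz. Any $N$ draws have total weight at most $\Phi(N)$, so
$$\sum_t\lambda_t\zeta(Y_t)\le\int_0^1\Phi(N_n(\theta))\,d\theta\le\int_0^1\Phi(2nF(\theta))\,d\theta+\eta Z .$$

Let $\zeta^\downarrow(u)$ be the Lebesgue measure of $\{\theta\in[0,1]:F(\theta)>u\}$. This is the decreasing rearrangement of $\zeta$, so $\int_0^\infty(\zeta^\downarrow)^2=\mathbb E_\mu\zeta^2\le\bar\varepsilon^2$. By Fubini's theorem and the Cauchy–Schwarz inequality,
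$$\int_0^1\Phi(2nF(\theta))\,d\theta=\int_0^\infty\lambda^\downarrow(z)\,\zeta^\downarrow\!\Big(\frac z{2n}\Big)dz\le\bar\varepsilon\sqrt{2n}\,\|\lambda\|_2 .$$
The claim follows from $r^\star\ge\hat r-\zeta$. $\square$

### C.2 Proof of Lemma 3

Write $q=d\pi/d\mu$, $C=C^\pi$ and $\kappa=\kappa(\pi)\ge1$. Define
$$\beta=\frac{\bar\varepsilon}{\sqrt C}+\frac\eta C,\qquad f=(\hat r-\beta q)_+\in[0,1].$$
Where $f>0$ we have $q<1/\beta$, and hence $q\le\kappa$ almost surely. The Cauchy–Schwarz inequality gives $\mathbb E_\pi\hat r\ge J(\pi)-\bar\varepsilon\sqrt C$. Since $\mathbb E_\pi q=C$,
$$\mathbb E_\pi f\ge J(\pi)-2\bar\varepsilon\sqrt C-\eta. \tag{10}$$

For $\theta\in[0,1]$, now let
$$F(\theta)=\pi(f>\theta),\qquad S_n(\theta)=\sum_{t\le n}q(Y_t)\mathbf 1\{f(Y_t)>\theta\}.$$
The summands lie in $[0,\kappa]$ and have mean $F(\theta)$. Any random variable $\xi\in[0,1]$ satisfies
$$\mathbb Ee^{-\xi}\le1-(1-e^{-1})\mathbb E\xi\le e^{-\mathbb E\xi/2}.$$
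Thus $\exp((nF/2-S_n)/\kappa)$ is a supermartingale. Put
$$Q(\theta)=\sup_{n\ge0}\frac{nF(\theta)/2-S_n(\theta)}\kappa\ge0,\qquad Z'=\int_0^1Q(\theta)\,d\theta .$$
By (9), $\mathbb EZ'\le1$.

Take any $n\ge2\kappa(1+Z')/\eta$. Give draw $t\le n$ capacity $2q(Y_t)/n\le\eta$ if $f(Y_t)>0$, and capacity $0$ otherwise. Fill these capacities in decreasing order of $f$, stopping when the total weight is $1$ or all are full. The resulting $\lambda\in\Lambda_n$ satisfies
$$\sum_t\lambda_tf(Y_t)=\int_0^1\min\Big\{1,\frac{2S_n(\theta)}n\Big\}d\theta\ge\int_0^1\Big(F(\theta)-\frac{2\kappa Q(\theta)}n\Big)d\theta\ge\mathbb E_\pi f-\eta. \tag{11}$$

Let $R=\sum_t\lambda_tq(Y_t)$. The capacities give $2n\|\lambda\|_2^2\le4R$, so
$$\bar\varepsilon\sqrt{2n}\,\|\lambda\|_2\le2\bar\varepsilon\sqrt R\le\bar\varepsilon\sqrt C+\beta R .$$
On the support of $\lambda$ we have $f=\hat r-\beta q$. Together with (10) and (11), this gives
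$$I(n)\ge G_n(\lambda)\ge\sum_t\lambda_tf(Y_t)-\bar\varepsilon\sqrt C\ge u(\pi)-2\eta .$$
The number of $n\ge0$ for which this fails is at most $1+2\kappa(1+Z')/\eta$. Its expectation is at most $1+4\kappa/\eta\le5\kappa/\eta$. $\square$

### C.3 Proofs of Theorem 4 and Corollary 1

Let $x$ be the final index vector, and let $u=(u_i(\pi_i))_i$. Lemma 2 holds for all $n$ and $\lambda$ at once, so it applies to the lottery that Algorithm 2 selects. Since rewards are nonnegative, $\mathbb EX_i\ge\mathbb Ex_i-\eta$. By convexity of $\Gamma$ in its second argument, Lemma 4(ii) and Lemma 3,
$$\Gamma(u,\mathbb EX)\le3\eta+\mathbb E\,\Gamma(u-2\eta\mathbf 1,x)\le3\eta+\frac1B\sum_i\mathbb E\,T_i(u_i-2\eta)\le3\eta+\frac5{\eta B}\sum_i\kappa_i(\pi_i).$$
This proves Theorem 4.

Each condition on $\eta$ in Corollary 1 implies $\sum_i\kappa_i(\pi_i)\le\eta^2B$, so the last bound is at most $8\eta$. Also $v\le u+3(\max_i\bar\varepsilon_i\sqrt{C_i})\mathbf 1$, which gives the stated inequality. For an $H$-oracle, Lemma 5 gives $\sum_iC^{\pi_i}_{i,\infty}\le H$, so $\eta=\sqrt h$ meets the first condition. $\square$
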